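# A Jury Theorem for Multiple Issues When the Majority Is Wrong

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Guarantees for aggregating votes without an answer key usually exclude questions that mislead most of the crowd. We allow any number of such questions. We assume that the voters can be ranked, in an unknown order, so that a higher-ranked voter is at least as likely to answer each question correctly. We also assume that the top $s$ of the $n$ voters are right with probability at least $1/2+\gamma$. Question difficulties and the pattern of wrong answers are arbitrary.

For $m$ questions with $k$ alternatives, we prove that the responses determine nearly all the answers up to $k-1$ bits. Our algorithm lists at most $2^{k-1}$ answer keys, and one of them has $O\big(k^2(me^{-c\gamma^2s}+\gamma^{-2}\log(en/s))\big)$ errors. The list size is exactly optimal and does not depend on how rare the experts are. If weaker voters also trail the experts on some easy questions, the list has a single entry, even when the majority is wrong on almost every question. If the experts are right only by plurality and $k\ge3$, the optimal list size jumps to $\Theta(k/\varepsilon)$ for an error fraction $\varepsilon$.

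## 2 Introduction

In the usual jury model, a voter has one competence that applies to every question. Guo, Li and Wei [1] study this model with unknown competences. Their algorithm first settles the questions with the most consensus, grades the voters on them, and lets the best-graded voters decide the rest. They analyze it for perfect experts among random guessers.

Their most interesting finding lies outside that model. On three real tests, simple majority missed some questions, and their algorithm recovered most of this loss. A natural explanation is that hard questions attract most people to a wrong answer, while easy questions reveal whom to trust. A model in which all questions are alike cannot express this. Consensus is also an unsafe guide here, since a question that fools 99% of the voters looks very easy. This leads to the question:

*If the majority may be wrong on any number of issues, how much of the truth do the votes alone determine?*

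We measure the remaining ambiguity by the number of candidate answer keys that an algorithm must list for one of them to be nearly correct.

| Assumption | Candidate keys needed |
|---|---|
| $s$ experts, no ranking of the voters | at least $\lfloor n/s\rfloor$ (known) |
| Ranked voters, experts right by plurality, $k\geq 3$ | $\Theta(k/\varepsilon)$ (Theorems 7 and 8) |
| Ranked voters, experts right by majority | $2^{k-1}$ (Theorems 4 and 8) |
| In addition, easy questions expose the weak voters | $1$ (Theorem 6) |

For constant $\gamma$ and $\varepsilon$, a constant number of experts and $O(\log n)$ questions suffice, however large the crowd is.

## 3 Related Work

Dawid and Skene introduced the standard model for grading without a key [2]. Karger et al. [3] and Gao and Zhou [4] prove optimal rates for it, and the latter also treat a small group of experts among guessers. In these results a voter's accuracy is the same on every question. Shah et al. give the closest nonparametric theory [5]. Their permutation model has binary questions, orders both the voters and the questions, and requires every success probability to be at least $1/2$. We keep the order on voters and drop the other restrictions, at the price of assuming a few experts.

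Our ranking assumption is the monotonicity condition of Mokken's item response theory [6]. It implies that correctly keyed questions are nonnegatively correlated. For $k=2$, this gives the classical observation that nonzero population correlations fix the key up to a global reversal. That observation does not bound the ambiguity when there are several wrong answers with arbitrary behavior. Bachrach et al. [7] and Wullschleger et al. [8] fit item response models without a key. Prelec et al. overturn wrong majorities by also asking voters to predict one another's responses [9].

Listing several answers, and choosing among them with a little verified data, are the ideas of list-decodable and semi-verified learning. See Charikar et al. [10] and, for crowdsourcing, Steinhardt et al. [11] and Meister and Valiant [12]. There the non-experts are arbitrary. They can form $\lfloor n/s\rfloor$ indistinguishable blocs together with the experts, so the list must grow as the experts become rarer. To our knowledge, it is new that a ranking removes this dependence for every $k$, and so are the optimal list sizes. We borrow two standard techniques: enumeration over a small random sample [13], and second-moment lower bounds for sparse signals (compare [14]).

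## 4 Model

The setting is as follows:

- There are $n$ voters and $m$ questions, each with alternatives $[k]=\{1,\dots,k\}$.
- A *key* is a vector in $[k]^m$. The true key $y$ is unknown. We write $\operatorname{dist}$ for Hamming distance, so a key $z$ has $\operatorname{dist}(z,y)$ *errors*.
- The responses $v_{ij}\in[k]$ are independent, each with its own unknown distribution. Let $p_{ij}=P(v_{ij}=y_j)$.
- **(R) Ranking.** There is an unknown order $\succ$ on the voters such that $i\succ i'$ implies $p_{ij}\ge p_{i'j}$ for all $j$. The top $s$ voters are the *experts*.
- **(E) Expertise.** Every expert $i$ has $p_{ij}\ge\frac12+\gamma$ for all $j$.

In Section 6.3 we weaken (E) to:

- **(E′) Plurality expertise.** Every expert $i$ has $p_{ij}\ge P(v_{ij}=x)+\gamma$ for all $j$ and all $x\ne y_j$.

An algorithm sees the responses and knows $s$ and $\gamma$. Lower bounds on these two numbers suffice. Logarithms are natural.

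## 5 Our Algorithm

Let $\eta=\gamma/10$. Fix integers $h$ and $d\le m$ with

$$\frac{400}{\gamma^2}\log\frac{em}{d}\le h\le\frac s8,\qquad d\ge\frac{400}{\gamma^2}\log\frac{67n}{s}.\tag{1}$$

The parameter $d$ sets the scale of the error. For a set $H$ of voters, let $\sigma_H(j,x)$ be the fraction of $H$ that answers $x$ on question $j$. For three keys, let

$$N(z,z';z'')=\big|\{j: z_j=z'_j\ne z''_j\}\big|.$$

The algorithm has six steps:

1. Sample $\lceil 8hn/s\rceil$ voters uniformly without replacement. A *panel* is a set of $h$ sampled voters, and a *committee* is a set of $2h$.
2. Each committee $S$ proposes its plurality key $z$, with ties broken arbitrarily.
3. **Cohesion test.** Call $S$ and its key *cohesive* if every panel $H\subset S$ has $\sigma_H(j,z_j)\ge\frac12+2\eta$ on all but at most $3d$ questions. Discard the other committees.
4. **Nesting test.** Discard $S$ if there are cohesive keys $z',z''$ for which $N(z,z';z'')$ and $N(z,z'';z')$ both exceed $10d$.
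5. **Support test.** Discard $S$ if some committee $S'$ has $\sigma_{S'}(j,z_j)>\sigma_S(j,z_j)+2\eta$ on more than $4d$ questions.
6. Output a maximal set of surviving keys whose pairwise distances exceed $10k(k+1)d$.

Each test checks a committee's claim to be the experts. Experts should agree among themselves. When they grade two rival groups, one rival's correct answers should nearly contain the other's. Finally, no other group should support the experts' answers more reliably than they do themselves.

There are at most $(13n/s)^{2h}$ committees, so the running time is $(13n/s)^{O(h)}m$. For fixed $\gamma$ and fixed $d/m$, we can take $h$ constant. The time is then polynomial in $n/s$ and linear in $m$.

## 6 Theoretical Analysis

We assume (R), (E) and (1) unless stated otherwise. The appendix contains all proofs.

### 6.1 Identifying the Answers up to $k-1$ Bits

Call question $j$ *typical* for a panel $H$ if $|\sigma_H(j,x)-E\sigma_H(j,x)|\le\eta$ for every $x$. Let $\mathcal G$ be the event that the sample contains at least $4h$ experts and every panel has at most $d$ atypical questions.

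**Lemma 1.** $P(\mathcal G)\ge1-2e^{-h}$.

On this event, the best sampled voters pass every test.

**Lemma 2.** *On $\mathcal G$, the committee $S^\ast$ of the $2h$ highest-ranked sampled voters survives Steps 3–5, and its key has at most $2d$ errors.*

The next lemma is the central point. Only a bounded number of well-separated keys can pass the nesting test against one another.

**Lemma 3.** *Let $\mathcal F\subset[k]^m$ satisfy*

$$\min\{N(z,z';z''),\,N(z,z'';z')\}\le D\quad\text{for all }z,z',z''\in\mathcal F.$$

*If $|\mathcal F|>2^{k-1}$, then two distinct members of $\mathcal F$ are within distance $k(k+1)D$.*

When $D=0$, the keys form the leaves of a tree. Each branch that leaves a root-to-leaf path uses up an alternative on some common question, which limits the size of the tree.

**Theorem 4.** *With probability at least $1-2e^{-h}$, the algorithm outputs at most $2^{k-1}$ keys, and one of them has at most $16k^2d$ errors.*

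Taking $h=\lfloor s/8\rfloor$ and the smallest admissible $d$ gives

$$d=O\Big(me^{-c\gamma^2s}+\gamma^{-2}\log\frac{en}{s}\Big)\tag{2}$$

for an absolute constant $c>0$. Once $s$ exceeds a large multiple of $\gamma^{-2}\log m$, the number of errors does not grow with $m$.

The theorem is robust in two ways. First, its proof uses typicality only for the correct answer. It therefore holds if only the indicators of correctness are independent and an adversary chooses all the wrong responses. Second, suppose that $u$ questions violate (R) or (E). Counting these as atypical for every panel gives the same theorem with $d+u$ in place of $d$, in both the algorithm and the bound.

The missing bits can be obtained by looking up a few answers.

**Corollary 5.** *Let $\varepsilon>0$. By looking up the true answers to at most $k-1$ adaptively chosen questions, one can output a single key with at most $\varepsilon m+3\cdot8^kd$ errors. The failure probability is at most $2e^{-h}+16k^3d/(\varepsilon m)$.*

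For binary issues, one verified answer is enough.

### 6.2 When Easy Questions Settle the Hard Ones

Say that question $j$ *exposes* voter $b$ if both of the following hold:

- She trails the experts on it: $p_{bj}\le p_{ij}-\gamma$ for every expert $i$.
- It is easy, in one of two senses: either $p_{bj}\ge\frac12$, or no voter picks any one wrong answer to $j$ with probability above $\frac12$.

**Theorem 6.** *Suppose that every voter $b$ who has $p_{bj}<\frac12$ on more than $d$ questions is exposed by at least $12d$ questions. Then, with probability at least $1-2e^{-h}$, the algorithm outputs a single key, and this key has at most $5d$ errors.*

No answer is verified here. The algorithm is not told which questions are easy, and different voters may be exposed by different questions. The easy questions may also be a vanishing fraction of the whole.

### 6.3 Experts Who Are Right Only by Plurality

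**Theorem 7.** *Assume (R), (E′) and (1). Let $0<\varepsilon\le1$ and $d\le\varepsilon^2m/(700k)$. There is an algorithm that, with probability at least $1-2e^{-h}$, outputs at most $\lceil4k/\varepsilon\rceil$ keys, one of which has at most $2\varepsilon m$ errors.*

The conditions can be met when $s\ge C\gamma^{-2}\log(k/\varepsilon)$ and $m\ge Ck(\varepsilon\gamma)^{-2}\log(en/s)$, for an absolute constant $C$. For fixed $k,\gamma,\varepsilon$, the running time is again polynomial in $n/s$ and linear in $m$.

### 6.4 Limits for Every Algorithm

In this subsection, consider any randomized algorithm that outputs at most $L$ keys. Condition (1) is not assumed.

**Theorem 8.**

*(a) Suppose that $n\ge2^{k-1}s$ and that $2^{k-1}$ divides $m$. There is an instance satisfying (R), with perfect experts, on which the list contains a key with fewer than $m/2^{k-1}$ errors with probability at most $L/2^{k-1}$.*

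*(b) Let $k\ge3$, $\frac13<q<\frac12$ and $\frac1m\le\varepsilon\le\frac13$. Put $T=(k-1)\lfloor1/(3\varepsilon)\rfloor$ and suppose that $n\ge Ts$. There is an instance satisfying (R) and (E′), with $\gamma=\min\{1-2q,(3q-1)/2\}$ and all expert accuracies at least $q$, on which the list contains a key with at most $\varepsilon m$ errors with probability at most $L/T$.*

Thus an expert accuracy of $1/2$ is a sharp threshold. Above it, the ambiguity stays bounded as $\varepsilon\to0$. Just below it, the ambiguity can grow like $1/\varepsilon$.

**Theorem 9.** *Let $\gamma\le\frac14$ and*

$$t=\max\left\{\frac m8e^{-5\gamma^2s},\ \frac14\min\Big(m,\Big\lfloor\frac{\log(1+n/s^2)}{4\gamma^2}\Big\rfloor\Big)\right\}.$$

*There is an instance satisfying (R) and (E), with all $p_{ij}\ge\frac12$, on which the list contains a key with at most $t$ errors with probability at most $2Le^{-t/4}$.*

These instances satisfy the exposure condition of Theorem 6 vacuously. The first term of (2) is therefore optimal up to the constant in the exponent. The second has the optimal order when the experts are rare, for example when $s\le n^{1/3}$.

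## 7 Examples

**A crowd that is almost always wrong.** Let $k=2$. Suppose that 1% of the voters are right with probability $0.9$ on every question. The others are right with probability $0.7$ on $12d$ easy questions, and are always wrong on the rest. With $\gamma=0.2$ and $n\ge C\log m$, we can take $d$ to be an absolute constant.

As $n$ grows, the misleading questions have the highest consensus with probability tending to one. The algorithm of [1] then takes them first. Under either of its penalization rules, the non-experts keep full weight throughout these questions. It therefore makes at least $m-12d$ errors, as does simple majority. By Theorem 6, our algorithm makes at most $5d$.

**Mean competence below chance.** The simulations in [1] break down as mean competence approaches $1/k$. Suppose that $k\ge3$, that each voter has a single competence, and that wrong answers are uniform. No wrong answer has probability above $1/2$, so under (E) every question exposes every voter with competence below $1/2$. Theorem 6 then applies for $m\ge12d$, whatever the mean competence is.

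## 8 Conclusion

If voters can be ranked by competence and a few of them are reliable, their responses determine nearly all the answers up to $k-1$ bits. This holds however small the reliable group is and however often the majority errs. Easy questions that separate weak voters from experts remove the remaining ambiguity.

Our constants are large, and we have run no experiments. It remains open whether the running time can be made polynomial in $1/\gamma$ and $1/\varepsilon$ as well. The exact error rate for $s$ above $\sqrt n$ is also open.

## 10 Appendix

Besides the usual Chernoff and Hoeffding bounds, we use two facts.

- A convex function of a hypergeometric variable has expectation at most that of the same function of the corresponding binomial variable [15].
- If $Z$ is a function of $h$ independent variables, each of which can change it by at most $1/h$, then $P(Z>EZ+r)\le e^{-2hr^2}$ [16].

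### 10.1 Proof of Lemma 1

*Proof.* The number of sampled experts is hypergeometric with mean at least $8h$. It is below $4h$ with probability at most $e^{-h}$.

Now fix the sample, a panel $H$ and a question $j$. Let $Z=\max_x|\sigma_H(j,x)-E\sigma_H(j,x)|$. By (1),

$$EZ\le\Big(\sum_x\operatorname{Var}\sigma_H(j,x)\Big)^{1/2}\le h^{-1/2}\le\eta/2.$$

Hence $j$ is atypical with probability at most $e^{-h\eta^2/2}$, independently across questions. There are at most $(9en/s)^h$ panels. By (1), the probability that one of them has $d$ or more atypical questions is at most

$$\Big(\frac{9en}{s}\Big)^h\Big(\frac{em}{d}\Big)^de^{-dh\eta^2/2}\le\Big(\frac{9en}{s}\Big)^he^{-dh\eta^2/4}\le e^{-h}.\qquad\square$$

### 10.2 Proof of Lemma 2

*Proof.* All members of $S^\ast$ are experts. So every panel $H\subset S^\ast$ has $\sigma_H(j,y_j)\ge\frac12+9\eta$ on its typical questions. The key $z^\ast$ of $S^\ast$ is therefore correct on every question typical for both the upper and the lower half of $S^\ast$. It has at most $2d$ errors.

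*Cohesion.* A panel in $S^\ast$ can fail the required inequality only on its $d$ atypical questions and on the $2d$ errors of $z^\ast$.

*Nesting.* Let $S',S''$ be cohesive, with keys $z',z''$. By symmetry, assume that the $h$-th best member of $S''$ ranks at least as high as the $h$-th best member of $S'$. Let $H''$ be the upper half of $S''$ and $H'$ the lower half of $S'$. Every member of $H''$ ranks above every member of $H'$, so (R) gives

$$E\sigma_{H''}(j,y_j)\ge E\sigma_{H'}(j,y_j)\quad\text{for all }j.\tag{3}$$

Set aside the errors of $z^\ast$, the questions on which $H'$ or $H''$ fails the cohesion inequality, and the questions atypical for either panel. These number at most $2d+6d+2d=10d$.

Suppose that some other question has $z^\ast_j=z'_j\ne z''_j$. Then $z'_j=y_j$, so $\sigma_{H'}(j,y_j)\ge\frac12+2\eta$ and $\sigma_{H''}(j,y_j)\le\frac12-2\eta$. By typicality, this contradicts (3). Thus $N(z^\ast,z';z'')\le10d$.

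*Support.* Let $S'$ be any committee. By (R), $E\sigma_{S'}(j,y_j)\le E\sigma_{S^\ast}(j,y_j)$ for all $j$. All but $4d$ questions are typical for both halves of both committees. On these questions, $z^\ast_j=y_j$ and $\sigma_{S'}(j,y_j)\le\sigma_{S^\ast}(j,y_j)+2\eta$. $\square$

### 10.3 Proof of Lemma 3

*Proof.* For any three keys,

$$N(z,z';z'')-N(z,z'';z')=\operatorname{dist}(z,z'')-\operatorname{dist}(z,z').$$

For keys in $\mathcal F$, the hypothesis therefore gives

$$N(z,z';z'')\le D+\max\{0,\ \operatorname{dist}(z,z'')-\operatorname{dist}(z,z')\}.\tag{4}$$

We construct sets $\mathcal F=\mathcal F_1\supset\dots\supset\mathcal F_k$ with $|\mathcal F_i|>2^{k-i}$, and keys $x^i\in\mathcal F_i$ for $i<k$, such that

$$N(x^i,w;w')\le2D\quad\text{for all }w,w'\in\mathcal F_{i+1}.\tag{5}$$

Given $\mathcal F_i$, let $u,u'$ attain its diameter $\Delta$. After swapping their names if necessary, at least half of the $w\in\mathcal F_i$ satisfy $\operatorname{dist}(w,u)\le\operatorname{dist}(w,u')$. Let these form $\mathcal F_{i+1}$, and put $x^i=u'$.

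For $w\in\mathcal F_{i+1}$, inequality (4) gives $N(w,u';u)\le D$. Hence

$$\Delta\le\operatorname{dist}(u',w)+N(w,u';u)\le\operatorname{dist}(x^i,w)+D.$$

All distances from $x^i$ to $\mathcal F_{i+1}$ thus lie in $[\Delta-D,\Delta]$. A second use of (4) proves (5).

Choose distinct $x^k,x^{k+1}\in\mathcal F_k$, and consider a question $j$ on which they differ. Two of the $k+1$ answers $x^1_j,\dots,x^{k+1}_j$ must coincide. Take the largest $i$ such that $x^i_j=x^a_j$ for some $a>i$. Then $i\le k-1$, and the answers $x^{i+1}_j,\dots,x^{k+1}_j$ are distinct.

Put $a'=k+1$ if $a\le k$, and $a'=k$ otherwise. Question $j$ is counted by $N(x^i,x^a;x^{a'})$, which is at most $2D$ by (5). There are at most $k(k+1)/2$ pairs $(i,a)$, so $\operatorname{dist}(x^k,x^{k+1})\le k(k+1)D$. $\square$

### 10.4 Proof of Theorem 4

*Proof.* The output keys are cohesive and have passed the nesting test. They satisfy the hypothesis of Lemma 3 with $D=10d$. Their pairwise distances exceed $k(k+1)D$, so there are at most $2^{k-1}$ of them.

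On $\mathcal G$, the key $z^\ast$ survives. By maximality, some output key is within distance $10k(k+1)d$ of it. This key has at most $(10k(k+1)+2)d\le16k^2d$ errors. $\square$

### 10.5 Proof of Corollary 5

*Proof.* For each triple $z,z',z''$ of output keys, set aside the smaller of the two sets of questions counted by $N(z,z';z'')$ and $N(z,z'';z')$. This removes at most $10\cdot8^{k-1}d$ questions. On the remaining set $M_0$, one of the two counts is zero for every triple.

Start with the whole list. Let $W\subset M_0$ be the set of questions on which the current keys are not unanimous. If $|W|\le\varepsilon m$, output any current key. Otherwise look up a uniformly random $j\in W$, delete the keys that are wrong on $j$, and repeat. If no key remains, declare failure.

We claim that after $r$ lookups, the current keys use at most $k-r$ alternatives on each question of $W$. Let $x$ be a key deleted when $j$ is looked up, and let $\ell$ belong to the new $W$. Suppose that $x_\ell=w_\ell$ for a remaining key $w$. Choose a remaining $w'$ with $w'_\ell\ne w_\ell$. Then $w_\ell=x_\ell\ne w'_\ell$ and $w_j=w'_j\ne x_j$, which is impossible on $M_0$. So the alternative $x_\ell$ disappears from question $\ell$, proving the claim. After $k-1$ lookups, $W$ is empty.

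Each lookup deletes the good key from Theorem 4 with probability at most $16k^2d/(\varepsilon m)$. If that key remains, the number of errors in the output is at most

$$16k^2d+\varepsilon m+10\cdot8^{k-1}d\le\varepsilon m+3\cdot8^kd.\qquad\square$$

### 10.6 Proof of Theorem 6

*Proof.* Work on $\mathcal G$. Suppose that a surviving committee $S$ has a key $z$ with more than $5d$ errors. Let $H^+$ and $H^-$ be its upper and lower halves, and let $b$ be the lowest-ranked member of $H^+$.

Call a question *clean* if it is typical for $H^+$ and $\sigma_{H^+}(j,z_j)\ge\frac12+2\eta$. All but $4d$ questions are clean. On a clean question with $z_j\ne y_j$,

$$E\sigma_{H^+}(j,z_j)>\tfrac12\qquad\text{and}\qquad p_{bj}\le E\sigma_{H^+}(j,y_j)<\tfrac12.\tag{6}$$

There are more than $d$ such questions, so at least $12d$ questions expose $b$. At least $5d$ of these are clean and also typical for $H^-$ and for both halves of $S^\ast$. Fix such a question $j$. Either sense of being easy contradicts (6), so $z_j=y_j$.

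The upper half of $S^\ast$ has expected accuracy at least that of $H^+$ on $j$. Its lower half consists of experts, while every member of $H^-$ has accuracy at most $p_{bj}$. Therefore

$$E\sigma_{S^\ast}(j,y_j)-E\sigma_S(j,y_j)\ge\gamma/2=5\eta.$$

By typicality, $\sigma_{S^\ast}(j,z_j)\ge\sigma_S(j,z_j)+3\eta$. This holds on at least $5d$ questions, so $S$ fails the support test, a contradiction.

Every surviving key thus has at most $5d$ errors, and one exists by Lemma 2. Any two are within distance $10d$, so Step 6 outputs exactly one. $\square$

### 10.7 Proof of Theorem 7

*Proof.* Sample as before. Lemma 1 does not use (E), so it still applies. Committees now have $4h$ members.

Call a committee $S$ with plurality key $z$ *stable* if, in every panel $H\subset S$, the share of $z_j$ exceeds every other share by at least $8\eta$ on all but at most $5d$ questions.

For a set $U\supset S$ of sampled voters, a *certificate* for $S$ is an ordering of $U$ that puts $S$ on top and has the following property. Whenever a panel $H\subset U$ lies entirely above a panel $H'\subset U$,

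$$\sigma_H(j,z_j)\ge\sigma_{H'}(j,z_j)-2\eta\quad\text{on all but at most }6d\text{ questions}.\tag{7}$$

On $\mathcal G$, let $S^\ast$ be the top $4h$ sampled voters. In each of its panels, the correct answer leads by $\gamma-2\eta=8\eta$ on typical questions. Splitting $S^\ast$ into four panels shows that its key has at most $4d$ errors. Hence $S^\ast$ is stable, and the true ranking is a certificate for it on every $U\supset S^\ast$.

Put $L=\lceil4k/\varepsilon\rceil$.

**Claim.** *Among any $L+1$ stable committees whose keys are pairwise more than $\varepsilon m$ apart, one has no certificate on the union of these committees.*

Given the claim, the algorithm is as follows. Start with all stable committees, and greedily choose a maximal family whose keys are pairwise more than $\varepsilon m$ apart. If it has at most $L$ members, output their keys. Otherwise take $L+1$ members, find one without a certificate by exhaustive search, delete it, and repeat.

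The committee $S^\ast$ is never deleted. So some output key has at most $\varepsilon m+4d\le2\varepsilon m$ errors. Each search involves at most $4h(L+1)$ voters, which gives the stated running time.

To prove the claim, suppose that each committee $S_a$, with key $z^a$, has a certificate $\succ_a$. Two of these committees cannot share a panel, since stability would then put their keys within distance $10d\le\varepsilon m$. Hence $|S_a\cap S_b|<h$ for $a\ne b$.

*Step 1: orient each pair.* For $a\ne b$, choose a panel $H_{ab}\subset S_a$ that avoids the top $2h$ members of $S_a$ under $\succ_a$ and the bottom $h$ members of $S_a$ under $\succ_b$. Add the stability inequalities of $H_{ab}$ and $H_{ba}$ on the questions where the keys differ. On at least $\varepsilon m-10d$ questions, this gives

$$\big[\sigma_{H_{ab}}(j,z^a_j)-\sigma_{H_{ba}}(j,z^a_j)\big]+\big[\sigma_{H_{ba}}(j,z^b_j)-\sigma_{H_{ab}}(j,z^b_j)\big]\ge16\eta.$$

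Let $E_{ab}$ be the set of questions on which the first bracket is at least $8\eta$. Write $a\to b$ if $|E_{ab}|\ge\varepsilon m/3$. Since $d\le\varepsilon m/30$, every pair has an arrow in at least one direction. So at least $L$ indices have an outgoing arrow.

*Step 2: find answers nearly private to each committee.* Fix such an index $a$. Among the $c$ with $a\to c$, choose one for which the lowest member of $H_{ca}$ is as high as possible, both under $\succ_a$. Put $E_a=E_{ac}$. We show that whenever $a\to b$, the keys $z^a$ and $z^b$ agree on at most $18d$ questions of $E_a$.

Let $B$ be the bottom $h$ members of $S_b$ under $\succ_a$. Let $A$ be a panel disjoint from $S_b$ and contained in the top $2h$ members of $S_a$ under $\succ_a$. Then:

- $A$ lies entirely above $H_{ac}$ under $\succ_a$.
- $H_{ca}$ lies entirely above $B$ under $\succ_a$, by the choice of $c$ and because $B$ lies below $H_{ba}$.
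- $B$ lies entirely above $A$ under $\succ_b$.

Apply (7) to these three pairs, setting aside at most $18d$ questions. Suppose that some other $j\in E_a$ has $z^a_j=z^b_j$. The shares of this common answer would satisfy

$$\sigma_A\ge\sigma_{H_{ac}}-2\eta\ge\sigma_{H_{ca}}+6\eta\ge\sigma_B+4\eta\ge\sigma_A+2\eta,$$

which is impossible.

*Step 3: count.* We have $L$ sets $\{(j,z^a_j):j\in E_a\}$ inside $[m]\times[k]$. Each has size at least $\varepsilon m/3$, and any two meet in at most $18d$ points. Since $4k/\varepsilon\le L\le5k/\varepsilon$, their union has size at least

$$\frac{L\varepsilon m}{3}-9L^2d\ge\Big(\frac43-\frac{225}{700}\Big)km>km.$$

This contradiction proves the claim. $\square$

### 10.8 Proof of Theorem 8

*Proof.* In each part, we give one distribution of responses that satisfies the assumptions for many different true keys. These keys are so far apart that an output key can be accurate for at most one of them. Choosing the true key uniformly among them then gives the bound.

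(a) Give each voter a type $u\in\{0,1\}^{k-1}$, with at least $s$ voters of each type. Divide the questions equally into classes $w\in\{0,1\}^{k-1}$. Let $\lambda(u,w)\in\{0,\dots,k-1\}$ be the length of the longest common prefix of $u$ and $w$. Type $u$ always answers $1+\lambda(u,w)$ on class $w$.

Suppose that the true key is the ballot of type $u$. A type $u'\ne u$ is correct on class $w$ exactly when $\lambda(u,w)<\lambda(u,u')$. Indeed, if $\lambda(u,w)\ge\lambda(u,u')$, then exactly one of $u,u'$ agrees with $w$ at the first position where they differ, and their answers differ.

Ranking the types by $\lambda(u,\cdot)$ therefore satisfies (R), and type $u$ is perfect. Any two ballots differ on at least two classes, that is, on at least $2m/2^{k-1}$ questions.

(b) Choose $\lfloor1/(3\varepsilon)\rfloor$ disjoint blocks of $\lfloor2\varepsilon m\rfloor+1$ questions. A type is a pair $(B,x)$ of a block and an alternative $x\in\{2,\dots,k\}$. Give each of the $T$ types at least $s$ voters.

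Every voter answers $1$ with probability $q$ on every question. On block $B$, type $(B,x)$ puts the remaining probability on $x$. Elsewhere it spreads that probability evenly over $\{2,\dots,k\}$.

Suppose that the true key equals $x$ on $B$ and $1$ elsewhere. Off $B$, all voters have the same accuracy. On $B$, a voter's accuracy does not depend on the question. Hence (R) holds, with type $(B,x)$ on top. Its plurality margin is $1-2q$ on $B$ and at least $(3q-1)/2$ elsewhere. The $T$ keys are pairwise more than $2\varepsilon m$ apart. $\square$

### 10.9 Proof of Theorem 9

*Proof.* Call the two terms in the maximum $t_1$ and $t_2$. Draw $y$ uniformly from $\{1,2\}^m$, and let all responses lie in $\{1,2\}$. It suffices to bound the success probability averaged over a random instance.

*The term $t_1$.* Let the experts have accuracy $\frac12+\gamma$, and let the other voters toss fair coins. On one question, the laws $P_1,P_2$ of the responses under the two possible answers satisfy

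$$\sum\min(P_1,P_2)\ge\tfrac12\Big(\sum\sqrt{P_1P_2}\Big)^2=\tfrac12(1-4\gamma^2)^s\ge\omega:=\tfrac12e^{-5\gamma^2s}.$$

We may therefore generate the data as follows. Independently for each question, with probability $\omega$, the responses come from a law that does not depend on $y_j$. Given the data and the set of these questions, their true answers are independent fair coins.

The number of errors of any one entry of the list thus stochastically dominates $\operatorname{Bin}(m,\omega/2)$, which has mean $2t_1$. By the Chernoff bound, it is at most $t_1$ with probability at most $e^{-t_1/4}$. A union bound over the list finishes this case.

*The term $t_2$.* Let $m_0=4t_2$. Use the same accuracies on the first $m_0$ questions, and make every voter perfect on the others. Choose the expert set $S$ uniformly at random.

Let $Q$ be the law under which all responses to the first $m_0$ questions are fair coins. Let $P_y$ be their actual law given $y$, averaged over $S$. For an independent copy $S'$ of $S$,

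$$E_Q\Big(\frac{dP_y}{dQ}\Big)^2=E(1+4\gamma^2)^{m_0|S\cap S'|}\le\exp\Big(\frac{s^2}{n}\big(e^{4\gamma^2m_0}-1\big)\Big)\le e.$$

Under $Q$, the list is independent of the first $m_0$ true answers. By Hoeffding's inequality, it succeeds with probability at most $Le^{-m_0/8}$. By Cauchy–Schwarz, the actual success probability is at most

$$\big(eLe^{-m_0/8}\big)^{1/2}\le2Le^{-t_2/4}.\qquad\square$$
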